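# A Feldbaum Theorem for Linear Incommensurate Fractional-Order Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many times an optimal bang-bang control can switch when each state has its own Caputo order in $(0,1]$. We consider autonomous linear systems of dimension $n$, with one bounded control and a nonconstant linear terminal cost. Suppose that the characteristic roots are real and that the orders come from a fixed finite set spanning a space of dimension $r$ over $\mathbb Q$. We prove that the largest possible number of switchings is $n^{r+o(1)}$. For $r\ge3$, this far exceeds the number of coefficients of the problem. Non-real roots add to the upper bound a term linear in the horizon. We then let the orders range over a compact interval of positive length. For strictly triangular systems, the largest number of switchings that survives a fixed relative error in the coefficients is $n^{\Theta(\log n)}$. Finally, we give an example in which the count is exact.

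**Keywords:** incommensurate fractional-order systems; bang-bang control; number of switchings; rule of signs; parametric shortest paths

## 1. Introduction

For a linear system with a bounded scalar control, the Pontryagin maximum principle reduces the search for an optimal control to finding the sign of one function [1]. Feldbaum's theorem on $n$ intervals completes this reduction: in dimension $n$, if the eigenvalues are real, that sign changes at most $n-1$ times [1,2]. With non-real eigenvalues the count can grow with the horizon, at a rate studied recently in [3].

Maximum principles for fractional systems were obtained by Kamocki [4] and by Bergounioux and Bourdin [5]. Linear Caputo problems were treated by Matychyn and Onyshchenko [6] and by Gomoyunov [7]. Ndaïrou and Torres [8] stated a maximum principle in which every state has its own order, and illustrated it on a cascade of two integrators of orders $1/3$ and $1/2$. These works describe optimal controls through a maximality condition. We know of no counterpart of Feldbaum's theorem for several orders.

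The cascade of [8] shows what is at stake. A signal that passes through several states is integrated to the sum of their orders. With equal orders, a cascade of $n$ states produces at most $n$ such sums. With different orders it can produce $2^n-1$. On the other hand, the problem has only $n^2+2n$ coefficients, which suggests at most $O(n^2)$ switchings.

Our aim is to show that this guess is wrong, and that the answer depends on the arithmetic of the orders. Fix any finite set of orders, of rank $r$ over $\mathbb Q$. Among nondegenerate linear problems with real characteristic roots, the largest number of switchings lies, for large $n$, between
$$
n^r\exp\big(-C\sqrt{\log n\,\log\log n}\big)\qquad\text{and}\qquad Cn^r .
$$
If the orders may vary in an interval, however short, no polynomial bound holds. For strictly triangular systems, the largest number of switchings that withstands a fixed relative error in the coefficients is then $n^{\Theta(\log n)}$.

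The upper bound $Cn^r$ uses the classical rules of signs [9] and Voorhoeve's complex form of Rolle's theorem [10]. The lower bounds use parametric shortest paths, for which Carstensen [11] found graphs with $n^{\Omega(\log n)}$ breakpoints. Her construction was simplified by Mulmuley and Shah [12] and made planar by Gajjar and Radhakrishnan [13]. Its connection with Newton polygons is discussed in [14]. We borrow from these works the idea of a layered graph that reads the digits of a parameter. They choose the slopes of the edge weights freely, whereas our slopes must be short integer combinations of the given orders. To reach the exponent $r$, we need a version that accepts prescribed slopes, packed almost as densely as counting allows. The upper bound for varying orders rests on Gusfield's theorem [15]. It is similar in spirit to the average-case count of real zeros by Briquel and Bürgisser [16].

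The article is organized as follows. Section 2 collects the counting tools. In Section 3 we bound the number of switchings (Theorem 1), construct cascades with many switchings (Lemmas 5–7), and prove the results for fixed orders (Theorem 2) and varying orders (Theorem 3). Section 4 contains an example, and Section 5 the conclusions and open questions.

## 2. Preliminaries

Let $I^\sigma$ be the Riemann–Liouville integral of order $\sigma>0$, that is, convolution on $[0,\infty)$ with $t^{\sigma-1}/\Gamma(\sigma)$. For a multi-order $(\alpha)=(\alpha_1,\dots,\alpha_n)\in(0,1]^n$, we write
$$
I^{(\alpha)}=\operatorname{diag}(I^{\alpha_i}),\qquad s^{(\alpha)}=\operatorname{diag}(s^{\alpha_i}).
$$
The Caputo equation ${}^cD^{(\alpha)}_{0+}x=g$, $x(0)=x_0$, is understood as $x=x_0+I^{(\alpha)}g$.

**Definition 1.** The *rational rank* of a finite nonempty set $\mathcal A\subset(0,1]$ is the dimension of its span over $\mathbb Q$.

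For a real-valued analytic function $f$ on a compact interval $J$, let $Z_J(f)$ be the number of its zeros in $J$, with multiplicity. By convention, $Z_J(f)=0$ if $f\equiv0$.

**Lemma 1** (Rules of signs [9, Part V, Problems 77 and 80]).

1. *A nonzero real linear combination of $k$ real powers of $\tau$ has at most $k-1$ positive zeros, counted with multiplicity.*
2. *Let $g\not\equiv0$ be real, continuous on $(0,\infty)$ and bounded by a polynomial, with at most $k$ sign changes. Then $\int_0^\infty e^{-\rho\tau}g(\rho)\,d\rho$ has at most $k$ zeros $\tau>0$, counted with multiplicity.*

The next lemma follows Voorhoeve [10]. We prove it in the form that we need.

**Lemma 2** (Rolle inequality). *Let $q$ be a monic real polynomial of degree $d\geq1$ whose roots satisfy $|\operatorname{Im}s|\le\omega$. For every real-valued analytic $f$ on $J$,*
$$
Z_J(f)\le Z_J\big(q(\tfrac{d}{d\tau})f\big)+d+\frac{4\omega|J|}{\pi}.
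$$

*Proof.* For a complex-valued analytic $h$ on $J$, put
$$
V(h)=\frac1\pi\int_0^\pi Z_J\big(\operatorname{Re}(e^{i\theta}h)\big)\,d\theta .
$$
If $h$ is real, then $V(h)=Z_J(h)$. For real $\kappa$, Rolle's theorem applied to $e^{-\kappa\tau}\operatorname{Re}(e^{i\theta}h)$ gives $V(h)\le V(h'-\kappa h)+1$.

If $h\not\equiv0$, factor out its real zeros and write $h=\varrho e^{i\psi}$, with $\varrho$ and $\psi$ real-valued and analytic. Averaging the number of zeros of $\cos(\theta+\psi)$ over $\theta$ gives $V(h)=Z_J(\varrho)+\pi^{-1}\int_J|\psi'|$. Hence, for all $h$ and all real $\nu$,
$$
|V(e^{i\nu\tau}h)-V(h)|\le|\nu|\,|J|/\pi .
$$

Order the roots $s_j=\kappa_j+i\nu_j$ of $q$ so that $\nu_1\le\dots\le\nu_d$. Set $f_0=f$ and $f_j=f_{j-1}'-s_jf_{j-1}$. The first inequality gives
$$
V(e^{-i\nu_j\tau}f_{j-1})\le V(e^{-i\nu_j\tau}f_j)+1 .
$$
We chain these estimates, changing the frequency along $0,\nu_1,\dots,\nu_d,0$. The total change is at most $4\omega$, and the result follows. ∎

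**Lemma 3** (Gusfield [15]; see [13]). *Let the edge weights of an acyclic directed graph with $n$ vertices be affine functions of one real parameter. Then the least weight of a path between two given vertices has at most $n^{\log_2n+O(1)}$ affine pieces.*

## 3. Main Results

Given $A=(a_{ij})\in\mathbb R^{n\times n}$, vectors $b,c,x_0\in\mathbb R^n$ and $T>0$, we study the problem
$$
\begin{gathered}
c\cdot x(T)\longrightarrow\max,\\
{}^cD^{(\alpha)}_{0+}x(t)=Ax(t)+bu(t),\qquad x(0)=x_0,\\
x\in C([0,T],\mathbb R^n),\qquad u\in L^\infty,\qquad |u(t)|\le1 .
\end{gathered}\tag{1}
$$
We use the following terminology.

- The problem is *nondegenerate* if the cost is not the same for all controls.
- It is a *cascade* if $A$ is strictly lower triangular.
- For $0<\eta<1$, an *$\eta$-perturbation* multiplies each entry of $A$, $b$ and $c$ by its own factor in $[1-\eta,1+\eta]$.
- A *path* is a nonempty finite sequence $P=(i_1,\dots,i_k)$ of indices. Its *gain* and its *order* are
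$$
g_P=c_{i_k}a_{i_ki_{k-1}}\cdots a_{i_2i_1}b_{i_1},\qquad \sigma_P=\alpha_{i_1}+\dots+\alpha_{i_k}.
$$

We also put
$$
\Delta(s)=\det(s^{(\alpha)}-A),\qquad G(s)=c\cdot(s^{(\alpha)}-A)^{-1}b=\frac{\Pi(s)}{\Delta(s)},
$$
where $s=e^z$, $s^{\alpha_i}=e^{\alpha_iz}$ and $|\operatorname{Im}z|\le\pi$. The zeros of $\Delta$ in this closed cut plane are the *characteristic roots*. Let $\omega$ be the largest modulus of their imaginary parts, with $\omega=0$ if there are none.

The condition $\omega=0$ is the analogue of Feldbaum's hypothesis. It holds for every triangular $A$, because $s^{\alpha_i}$ can be real only if $s$ is real.

### 3.1. The Switching Function and Its Zeros

Choose $R$ with $\|A\|_\infty\max_iR^{-\alpha_i}\le1/2$. Let $\mathcal H$ be the contour that comes from $-\infty$ along the lower side of the cut, goes around $|s|=R$, and returns along the upper side.

**Lemma 4** (Switching function). *The function*
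$$
\phi(\tau):=\sum_Pg_P\frac{\tau^{\sigma_P-1}}{\Gamma(\sigma_P)}=\frac1{2\pi i}\int_{\mathcal H}e^{s\tau}G(s)\,ds \tag{2}
$$
*is analytic for $\tau>0$ and integrable on $(0,T)$. Problem (1) is nondegenerate if and only if $\phi\not\equiv0$. In that case its optimal control is unique, and $u^*(t)=\operatorname{sign}\phi(T-t)$ almost everywhere.*

*Proof.* In the norm $\sup_te^{-Rt}|x(t)|_\infty$, the operator $I^{(\alpha)}A$ has norm at most $1/2$. So the state is
$$
x=\sum_{k\ge0}(I^{(\alpha)}A)^k\big(x_0+I^{(\alpha)}bu\big).
$$
The series in (2) converges absolutely in $L^1(e^{-R\tau}d\tau)$. Since $I^\sigma I^{\sigma'}=I^{\sigma+\sigma'}$, we obtain
$$
c\cdot x(T)=\text{const}+\int_0^T\phi(T-t)u(t)\,dt .
$$
For $|s|\ge R$, the Neumann series $G(s)=\sum_Pg_Ps^{-\sigma_P}$ converges absolutely and uniformly. Hankel's formula for $1/\Gamma$, applied term by term, gives the integral in (2), and hence analyticity. The remaining statements follow because a nonzero analytic function vanishes only on a null set. ∎

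Thus the *switchings* of (1) are the sign changes of $\phi$ in $(0,T)$. In the notation of [8], $\phi(T-t)$ is the coefficient $\lambda(t)\cdot b$ of $u$ in the Hamiltonian. We do not use the results of [8] in our proofs.

Let $\mu(\alpha)$ be the number of distinct values of $\sum_ik_i\alpha_i$ with $k_i\in\{0,1,2\}$. Then $2n+1\le\mu(\alpha)\le3^n$.

**Theorem 1** (Upper bound). *A nondegenerate problem (1) has at most*
$$
3\mu(\alpha)+\frac{4\omega T}{\pi}
$$
*switchings.*

*Proof.* Let $\Sigma$ be the set of subset sums of $\alpha_1,\dots,\alpha_n$, including $0$. Both $\Delta$ and $\Pi$ are real linear combinations of the powers $s^\sigma$, $\sigma\in\Sigma$. The highest term of $\Delta$ is $s^{|\alpha|}$, where $|\alpha|=\sum_i\alpha_i\le n$. Let $\sigma_0\ge0$ be its lowest exponent.

We first count the zeros of $\Delta(e^z)$ in the strip $|\operatorname{Im}z|\le\pi$. Take a small $\epsilon>0$ such that the lines $\operatorname{Im}z=\pm(\pi+\epsilon)$ contain no zero. On each line, multiply $\Delta$ by a unimodular constant that makes its highest term positive. By Lemma 1, the real part of the product has at most $|\Sigma|-1$ zeros. So the argument of $\Delta$ changes by at most $\pi|\Sigma|$ along any segment of the line.

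Along two distant vertical sides, the total change of argument tends to $2(\pi+\epsilon)(|\alpha|-\sigma_0)$. By the argument principle, and letting $\epsilon\to0$, the strip contains at most $|\Sigma|+n$ zeros $z_j$, counted with multiplicity.

Now set
$$
q(s)=s^n\prod_j(s-e^{z_j}).
$$
The zeros $z_j$ are symmetric under conjugation, so $q$ is real. Its negative roots have even multiplicity, since they come from both edges of the strip. Hence $q(-\rho)$ does not change sign for $\rho>0$. Moreover, $\deg q\le|\Sigma|+2n$, and the roots of $q$ satisfy $|\operatorname{Im}s|\le\omega$.

The product $qG$ has no poles in the closed cut plane. It is bounded near $0$ because $\sigma_0\le n$, and it grows polynomially at infinity. We may therefore differentiate (2) under the integral sign and collapse $\mathcal H$ onto the cut:
$$
q(\tfrac d{d\tau})\phi(\tau)=-\frac1\pi\int_0^\infty e^{-\rho\tau}\,q(-\rho)\,\frac{\operatorname{Im}(\Pi\overline\Delta)(\rho e^{i\pi})}{|\Delta(\rho e^{i\pi})|^2}\,d\rho .
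$$
The numerator is a real linear combination of the $\mu(\alpha)$ powers $\rho^{\sigma+\sigma'}$, with $\sigma,\sigma'\in\Sigma$. By both parts of Lemma 1, the left-hand side either vanishes identically or has at most $\mu(\alpha)-1$ positive zeros.

By Lemma 2, for every compact interval $J\subset(0,T)$,
$$
Z_J(\phi)\le\mu(\alpha)-1+|\Sigma|+2n+4\omega T/\pi .
$$
Since $|\Sigma|\le\mu(\alpha)$ and $2n<\mu(\alpha)$, the proof is complete. ∎

A linear running cost can be included by adding one state of order $1$. This leaves $\omega$ unchanged and at most triples $\mu(\alpha)$, so the theorem also covers linear Bolza problems.

### 3.2. Cascades with Many Switchings

We now build cascades in which many different paths take turns in dominating the sum (2). Fix an integer $m\ge1$ and an even integer $N\ge2$, and put $W=mN$ and $L=2^m-1$. Suppose that we are given numbers
$$
\delta_1>\dots>\delta_m>\delta_{m+1}=0,\qquad \delta_i\ge8W\delta_{i+1}\quad(1\le i\le m). \tag{3}
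$$
Write each $l\in\{1,\dots,L\}$ as $l=2^{i-1}(2\nu+1)$, and define its level, sign and slope by
$$
h(l)=i,\qquad \chi_l=(-1)^\nu,\qquad \gamma_l=\chi_l\delta_{h(l)} .
$$
Put $\gamma_0=\gamma_{L+1}=0$. For $y\in Y:=\{0,\dots,W\}^L$, with $y_0=0$, define the *steps* $k_l=\chi_l(y_l-y_{l-1})$ and the total slope
$$
\sigma(y)=\sum_{l=1}^L\delta_{h(l)}k_l=\sum_{l=1}^L(\gamma_l-\gamma_{l+1})y_l .
$$
For a string of digits $d\in\{0,\dots,N-1\}^m$, let $y^d$ be the sequence with steps $k_l=d_{h(l)}$. Within each level the signs alternate, starting with $+$. Hence every entry of $y^d$ is a sum of some of the digits, and $y^d\in Y$.

**Lemma 5** (Shortest paths with prescribed slopes). *Assume (3). There are a function*
$$
w(y)=\sum_{l=1}^Lw_l(y_{l-1},y_l)
$$
*and numbers $\theta_d$, strictly increasing in the lexicographic order of $d$, such that $y^d$ is the unique minimizer of $w-\theta_d\sigma$ on $Y$.*

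*Proof.* For $l$ of level $i$, put
$$
p_l=\gamma_{l-2^{i-1}}-\gamma_{l+2^{i-1}} .
$$
Both indices on the right are multiples of $2^i$, so $|p_l|\le2\delta_{i+1}$. For a small $\kappa\in(0,1/N)$, define
$$
w^{(i)}(y)=\sum_{h(l)=i}\Big(\tfrac12\delta_ik_l^2+p_ly_lk_l\Big),\qquad w=\sum_{i=1}^m\kappa^iw^{(i)},\qquad\theta_d=\sum_{i=1}^m\kappa^id_i .
$$
Then $w$ has the required form and $\theta_d$ is increasing. Also,
$$
w-\theta_d\sigma=\sum_i\kappa^iC_i,\qquad C_i:=w^{(i)}-d_i\sigma .
$$

Fix a level $i$. Since $y_l=\sum_{j\le l}\chi_jk_j$, we have
$$
\sum_{h(l)=i}p_ly_l=\sum_{j=1}^Lq_j\chi_jk_j,\qquad q_j:=\sum_{h(l)=i,\ l\ge j}p_l .
$$
The sum defining $q_j$ telescopes to $\gamma_{j'}$ for some multiple $j'$ of $2^i$. If $j$ is itself a multiple of $2^i$, then $j'=j$. Therefore $|q_j|\le\delta_{i+1}$ for all $j$, and $q_j\chi_j=\delta_{h(j)}$ whenever $h(j)>i$. It follows that
$$
C_i(y)=\sum_{h(l)=i}\Big(\tfrac12\delta_ik_l^2+p_ly_l(k_l-d_i)\Big)+d_i\sum_{h(j)\le i}\big(q_j\chi_j-\delta_{h(j)}\big)k_j .
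$$
The steps of level greater than $i$ have cancelled from the last sum.

Suppose that $y$ and $y^d$ have the same steps at all levels below $i$. With $\rho_l=k_l-d_i$, the last formula gives
$$
C_i(y)-C_i(y^d)=\sum_{h(l)=i}\Big(\tfrac12\delta_i\rho_l^2+(p_ly_l+d_iq_l\chi_l)\rho_l\Big).
$$
By (3), $|p_ly_l+d_iq_l\chi_l|\le3W\delta_{i+1}<\delta_i/2$. The $\rho_l$ are integers. So this difference is zero if they all vanish, and positive otherwise.

Consequently, for $y\ne y^d$, the first nonzero number among $C_i(y)-C_i(y^d)$, $i=1,\dots,m$, exists and is positive. These numbers do not depend on $\kappa$, and there are finitely many pairs $(y,d)$. Any sufficiently small $\kappa$ therefore works. ∎

**Lemma 6** (Realization by a cascade). *Assume (3) and let $\Lambda\in\mathbb R$. Suppose that for each $(l,j)\in\{1,\dots,L\}\times\{0,\dots,W\}$ we have a nonempty list of orders in $(0,1]$ with sum*
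$$
\Lambda+(\gamma_l-\gamma_{l+1})j .
$$
*Let $T>0$ and $0<\eta<1$. Then there is a cascade, with one state for each entry of these lists, all of whose $\eta$-perturbations are nondegenerate and have at least $N^m-1$ switchings. Its matrix $A$ can be taken arbitrarily small.*

*Proof.* Turn each list into a chain of integrators joined by unit gains. For $0<\varepsilon<1$, connect the chains as follows.

- The control feeds the first state of chain $(1,j)$ with gain $\varepsilon^{w_1(0,j)}$.
- For $l\ge2$, the last state of chain $(l-1,j')$ feeds the first state of chain $(l,j)$ with gain $\varepsilon^{w_l(j',j)}$.
- The cost is the sum of the last states of the chains $(L,j)$.

At $l_*=2^{m-1}$, the only index of level $m$, multiply the gain also by $(-1)^{j-j'}$, where $j'=0$ if $l_*=1$. Numbering the states layer by layer, we obtain a cascade.

Its paths of nonzero gain correspond to the sequences $y\in Y$, and their orders are $L\Lambda+\sigma(y)>0$. By (2),
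$$
\tau^{1-L\Lambda}\phi(\tau)=\sum_{y\in Y}\frac{(-1)^{k_{l_*}(y)}\,\varepsilon^{w(y)}\,\tau^{\sigma(y)}}{\Gamma(L\Lambda+\sigma(y))}.
$$
At $\tau_d=\varepsilon^{-\theta_d}$, the term indexed by $y$ is a nonzero constant times $\varepsilon^{w(y)-\theta_d\sigma(y)}$. An $\eta$-perturbation multiplies it by a factor between $(1-\eta)^{n+1}$ and $2^{n+1}$. By Lemma 5, for small $\varepsilon$ the term $y^d$ exceeds all the others together, for every $d$ and every perturbation.

Thus $\phi(\tau_d)$ has the sign $(-1)^{d_m}$. The times $\tau_d$ increase with $d$, and these signs alternate because $N$ is even. This gives $N^m-1$ sign changes.

Multiplying row $i$ of $(A,b)$ by $\kappa^{\alpha_i}$ replaces $\phi(\tau)$ by $\kappa\phi(\kappa\tau)$. A large $\kappa$ moves all the test times into $(0,T)$. Finally, replacing $a_{ij},b_i,c_i$ by $\vartheta^{i-j}a_{ij},\vartheta^ib_i,\vartheta^{-i}c_i$ leaves $\phi$ unchanged and makes $A$ small as $\vartheta\to0$. Both operations commute with $\eta$-perturbations. ∎

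It remains to obtain slopes (3) from given orders. No Diophantine condition is needed.

**Lemma 7** (Separated scales). *Let $\beta=(\beta_1,\dots,\beta_r)$ have rationally independent entries, and let $K=\lceil(8W)^{m/r}\rceil$. Then (3) holds for some numbers $\delta_i=v_i\cdot\beta$, with $v_i\in\mathbb Z^r$ and $|v_i|_\infty\le K$.*

*Proof.* The set $B_1=\{v\cdot\beta:v\in\{0,\dots,K\}^r\}$ has $(K+1)^r>(8W)^m$ elements. Given $B_i$, divide its convex hull into $8W$ equal intervals. Let $B_{i+1}$ be the part of $B_i$ in a most populated one. Then $|B_{i+1}|\ge|B_i|/(8W)$, so $B_m$ has at least two elements. The diameters $\delta_i=\max B_i-\min B_i$, $1\le i\le m$, have the required properties. ∎

### 3.3. The Feldbaum Theorem for Problem (1)

For a finite set $\mathcal A\subset(0,1]$, let $S_{\mathcal A}(n)$ be the largest number of switchings among nondegenerate problems (1) of dimension $n$, with all orders in $\mathcal A$ and with $\omega=0$. The horizon is arbitrary. Feldbaum's theorem says that $S_{\{1\}}(n)=n-1$.

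**Theorem 2** (The exponent is the rational rank). *Let $\mathcal A\subset(0,1]$ be a finite set of rational rank $r\geq1$. There are constants $C$ and $n_0$, depending only on $\mathcal A$, such that for $n\ge n_0$,*
$$
n^r\exp\big(-C\sqrt{\log n\,\log\log n}\big)\le S_{\mathcal A}(n)\le Cn^r .
$$
*In particular, $\log S_{\mathcal A}(n)/\log n\to r$. The lower bound is achieved by cascades, on any prescribed horizon and with $A$ arbitrarily small.*

*Proof.* The additive group generated by $\mathcal A$ is isomorphic to $\mathbb Z^r$. In a fixed basis, the sums counted by $\mu(\alpha)$ have coordinates of size $O(n)$. Hence $\mu(\alpha)=O(n^r)$, and Theorem 1 gives the upper bound.

For the lower bound, choose rationally independent $\beta_1,\dots,\beta_r\in\mathcal A$. Take $N=2m^m$, and take $K$ and the $\delta_i$ from Lemma 7. Each number $(\gamma_l-\gamma_{l+1})j$ with $0\le j\le W$ equals $v\cdot\beta$ for an integer vector $v$ with $|v|_\infty\le2WK$.

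Let the list $(l,j)$ consist of $2WK+1+v^{(k)}$ copies of $\beta_k$ for $k=1,\dots,r$, where $v^{(k)}$ is the $k$th entry of $v$. The hypothesis of Lemma 6 then holds with $\Lambda=(2WK+1)\sum_k\beta_k$. We obtain a cascade with at least $N^m-1$ switchings and at most
$$
n_m:=2^m(W+1)\,r\,(4WK+1)
$$
states. Since $\log(8W)=m\log m+O(\log m)$,
$$
\log n_m=\frac{m^2\log m}{r}+O(m\log m),\qquad\log(N^m-1)\ge m^2\log m .
$$

Given a large $n$, take the largest $m$ with $n_m\le n$, and add isolated states to reach dimension $n$. Since $n_m\le n<n_{m+1}$,
$$
r\log n=m^2\log m+O(m\log m).
$$
In particular, $m\log m=O(\sqrt{\log n\,\log\log n})$. Therefore
$$
\log S_{\mathcal A}(n)\ge m^2\log m\ge r\log n-O\big(\sqrt{\log n\,\log\log n}\big).\qquad∎
$$

The lower bound also holds for minimum-time transfer from the origin. Indeed, for $x_0=0$, Lemma 4 shows that $u^*$ is the only control that reaches $x^*(T)$ at time $T$. No control reaches this point earlier: otherwise, waiting first at the origin with $u=0$ would give a second optimal control.

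### 3.4. Orders Varying in an Interval

Let $\mathcal I\subset(0,1]$ be a compact interval of positive length, and let $0<\eta<1$. Consider the cascades of dimension $n$ with orders in $\mathcal I$. Let $S_{\mathcal I,\eta}(n)$ be the largest $k$ such that, for one of them, every $\eta$-perturbation is nondegenerate and has at least $k$ switchings.

**Theorem 3** (Robust switchings). *There are constants $C_1,C_2>0$ such that, for all $n$ large enough in terms of $\mathcal I$ and $\eta$,*
$$
n^{C_1\log n}\le S_{\mathcal I,\eta}(n)\le n^{C_2\log n}.
$$

*Proof.* For the lower bound, take $N=2^m$ and $\delta_i=\delta_1(8W)^{1-i}$ for $i\le m$, with $4W\delta_1\le|\mathcal I|$. Let $\Lambda$ be the midpoint of $\mathcal I$. In Lemma 6, each list can then consist of a single order in $\mathcal I$. This gives at least $2^{m^2}-1$ switchings with $L(W+1)\le8^m$ states. Choose $m=\lfloor\log_8n\rfloor$ and add isolated states.

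For the upper bound, fix a cascade with orders in $\mathcal I$ and at least one path of nonzero gain. Only such paths are considered below. We shall find an $\eta$-perturbation whose switching function has at most $n^{O(\log n)}$ positive zeros.

Let $\xi_1,\dots,\xi_E$, with $E\le3n^2$, be the perturbation factors. Let $\xi^P$ be the product of those met along $P$. Distinct paths give distinct square-free monomials $\xi^P$. Setting $\tau=e^z$, we must count the real zeros of
$$
F(z)=\sum_P\frac{\xi^Pg_P}{\Gamma(\sigma_P)}\,e^{\sigma_Pz}.
$$
There are at most $2^n$ paths, and $\min\mathcal I\le\sigma_P\le n$. Thus, for large $n$,
$$
\frac1{\Gamma(\sigma_P)}\ge e^{-n^2},\qquad\sum_P\frac{\xi^P}{\Gamma(\sigma_P)}\le4^{n+1}. \tag{4}
$$

*Step 1: the dominant path.* For real $v$, put
$$
M(v)=\max_P\big(\log|g_P|+\sigma_Pv\big).
$$
Up to sign, this is a parametric shortest path value in the acyclic graph formed by the states, the control and the cost. Let $\mathcal B$ consist of $0$ and the breakpoints of $M$. By Lemma 3, $|\mathcal B|\le n^{O(\log n)}$.

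Put $D(v)=\operatorname{dist}(v,\mathcal B)$. For $v\notin\mathcal B$, the function $M$ is affine on $[v-D(v),v+D(v)]$. Comparing the weight of $P$ with $M$ at the two endpoints gives
$$
|g_P|\,e^{\sigma_Pv-M(v)}\le e^{-|\sigma_P-M'(v)|D(v)}. \tag{5}
$$

*Step 2: a partition of the line.* Let $\mathcal D$ be the set of positive differences $\sigma_P-\sigma_{P'}$. Suppose that it contains $k$ numbers, each more than twice the next. Their $2^k$ subset sums are distinct, and are integer combinations of the $\alpha_i$ with coefficients in $[-k,k]$. So $2^k\le(2k+1)^n$, and $k=O(n\log n)$. Hence $\mathcal D$ meets only $O(n\log n)$ dyadic intervals $[2^j,2^{j+1})$. This is a form of a lemma of Goemans; see [17].

Put $Q=e^{n^4}$. Call an integer $j\ge0$ *active* if $1/(2Q)\le2^j\delta\le Q$ for some $\delta\in\mathcal D$. There are $O(n^6)$ active integers. For each $v_0\in\mathcal B$, mark the following closed intervals:

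- the interval $[v_0-1,v_0+1]$;
- for each active $j$ and each side of $v_0$, the set of points on that side with $|v-v_0|=D(v)\in[2^j,2^{j+1}]$, if it is nonempty.

There are $O(|\mathcal B|n^6)$ marked intervals. Their complement consists of $O(|\mathcal B|n^6)$ open intervals, which we call *quiet*.

Let $U$ be quiet and $\delta\in\mathcal D$. At each $v\in U$, the integer $\lfloor\log_2D(v)\rfloor$ is nonnegative and not active. So either $\delta D(v)>Q$ or $\delta D(v)<1/Q$. By continuity, the same alternative holds throughout $U$.

On $U$, the function $g_Pe^{\sigma_Pv-M(v)}$ is an exponential of modulus at most $1$, with absolute rate $\delta=|\sigma_P-M'|\in\mathcal D\cup\{0\}$. If $\delta=0$, it is constant. If $\delta D>Q$, its modulus is at most $e^{-Q}$, by (5). If $\delta D<1/Q$, its oscillation is at most $\delta|U|\le2\delta\sup_UD\le2/Q$. By (4), for every $\eta$-perturbation,
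$$
\operatorname{osc}_U\big(e^{-M}F\big)\le2\cdot4^{n+1}e^{-n^4}. \tag{6}
$$

*Step 3: choice of the perturbation.* Let $X$ consist of the midpoints of the marked intervals and one point from each quiet interval. This set does not depend on $\xi$, and $\log|X|=O(\log^2n)$. For $v\in X$, the value $F(v)$ is a multi-affine polynomial in $\xi$. By (4), it has a coefficient of modulus at least $e^{M(v)-n^2}$.

We fix the variables one at a time. Fixing $\xi_l$ merges pairs of coefficients $a,a'$ into $a+\xi_la'$. Let $\kappa=\eta/(8|X|)$. For $\xi_l\in[0,2]$, we have
$$
|a+\xi_la'|\ge\kappa\max(|a|,|a'|)
$$
outside an interval of length at most $8\kappa$. Indeed, if $|a'|<|a|/4$ there is no exception, and otherwise $|a'|\ge\max(|a|,|a'|)/4$.

For each $v\in X$, apply this to a pair containing a largest coefficient. The excluded values of $\xi_l$ have total measure at most $\eta$, so some $\xi_l\in[1-\eta,1+\eta]$ remains. After $E$ steps we obtain, for large $n$,
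$$
|F(v)|\ge\kappa^Ee^{M(v)-n^2}\ge e^{M(v)-n^3}\qquad(v\in X). \tag{7}
$$

*Step 4: counting the zeros.* By (6) and (7), $F$ has no zero in a quiet interval. Consider a marked interval with midpoint $v$ and half-length $\rho$. If it is a single point, (7) applies directly. Otherwise, we estimate $F$ on the disc $|z-v|\le2\rho$.

- For the first kind of interval, $\rho=1$, and (4) gives $|F(z)|\le4^{n+1}e^{2n}e^{M(v)}$.
- For the second kind, $2\rho\le D(v)$, and (4) and (5) give $|e^{-M'(v)(z-v)}F(z)|\le4^{n+1}e^{M(v)}$.

In both cases, Jensen's formula and (7) show that $F$ has $O(n^3)$ zeros in the interval. The total is $O(|\mathcal B|n^9)=n^{O(\log n)}$. ∎

## 4. An Illustrative Example

For two orders, the count for cascades can be found exactly. Let $\alpha,\beta\in(0,1]$ have an irrational ratio, and let $n=n_1+n_2$ with $n_1,n_2\ge1$. With the conventions $y_0=u$ and $z_{n_2+1}=0$, consider
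$$
\begin{gathered}
z_1(T)+\sum_{i=1}^{n_1}p_{i0}\,y_i(T)\longrightarrow\max,\\
{}^cD^\alpha_{0+}y_i=y_{i-1}\quad(1\le i\le n_1),\\
{}^cD^\beta_{0+}z_j=z_{j+1}+\sum_{i=0}^{n_1}p_{ij}\,y_i\quad(1\le j\le n_2).
\end{gathered}
$$
This is a cascade when the states are listed as $y_1,\dots,y_{n_1},z_{n_2},\dots,z_1$. By (2),
$$
\phi(\tau)=\sum_{(i,j)\ne(0,0)}p_{ij}\,\frac{\tau^{i\alpha+j\beta-1}}{\Gamma(i\alpha+j\beta)} .
$$
The $(n_1+1)(n_2+1)-1$ exponents are distinct, and the coefficients are free. So we can choose $\phi\not\equiv0$ vanishing at any
$$
(n_1+1)(n_2+1)-2=n_1n_2+n-1
$$
prescribed points of $(0,T)$. By Lemma 1, these zeros are simple, and no cascade with $n_1$ states of order $\alpha$ and $n_2$ states of order $\beta$ has more switchings.

Taking $n_1$ and $n_2$ as equal as possible, we see that $S_{\mathcal A}(n)=\Theta(n^2)$ for every $\mathcal A$ of rank two. Likewise, a single chain gives $S_{\mathcal A}(n)=\Theta(n)$ in rank one. For $r\ge3$ there are too few coefficients for such an interpolation, which is why Lemma 5 is needed.

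The orders $1/3$ and $1/2$ of [8] have rank one, but they already violate the bound $n-1$. Take $n_1=n_2=1$ and
$$
p_{10}=6\,\Gamma(\tfrac13),\qquad p_{01}=-7\,\Gamma(\tfrac12),\qquad p_{11}=\Gamma(\tfrac56).
$$
With $\zeta=\tau^{1/6}$, we get
$$
\phi(\tau)=\tau^{-2/3}(\zeta-1)(\zeta-2)(\zeta+3).
$$
For $T>64$, the optimal control of this planar system switches twice, at $T-64$ and at $T-1$.

The example of [8] itself is linear in $e^{2u}$, where $u\in[-2,7]$. Up to a constant, its cost is
$$
\int_1^5\Big(1-\frac{(5-t)^{-1/6}}{\Gamma(5/6)}\Big)e^{2u(t)}\,dt .
$$
Its optimal control is therefore bang-bang, and differs from the candidate given there. It equals $7$ before $t=5-\Gamma(5/6)^{-6}\approx4.517$, and $-2$ afterwards.

## 5. Conclusions

We have extended Feldbaum's theorem to linear single-input problems with several Caputo orders. For a fixed finite set of orders and real characteristic roots, the largest number of switchings grows with an exponent equal to the rational rank of that set. For cascades with orders in an interval, the largest robust number of switchings is $n^{\Theta(\log n)}$. These are worst-case statements, and in our constructions the switchings occur on widely separated time scales close to $T$.

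Two questions remain open. For $r\ge3$, we do not know whether the factor $n^{o(1)}$ in Theorem 2 can be removed. For varying orders, $\omega=0$ and no robustness requirement, our bounds leave a gap between $n^{\Omega(\log n)}$ and $3^{n+1}$. Theorem 3 shows that a cascade exceeding $n^{C_2\log n}$ switchings would need finely tuned coefficients. Deciding whether such cascades exist is a problem on real zeros of succinctly described sums of powers, akin to Koiran's real $\tau$-conjecture [18], whose disproof was recently announced [19].
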